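# Optimal Delay-Outage Analysis for Noise-Limited Edge Networks with Shared Processors and Radios: High-SNR Tradeoff, Outage Floor, and Critical Load

Claude

*Autonomous unpublished manuscript*

## Abstract

The known delay-outage law for networks with caching, computing, and communication (3C) gives every task its own bandwidth and processor. This paper determines the law when tasks arrive over time and compete for these resources, optimized over all association and scheduling policies. We consider a noise-limited Poisson network with Nakagami fading and pathloss exponent $\alpha>2$. Each base station (BS) independently caches a fixed fraction of a large Zipf library, and the deadline is at least six computing times. The results are asymptotic in a normalized BS density $n$, which grows with the SNR. They involve a second scale $N$ of order $n(\log n)^{2/\alpha}$.

For every fixed computing load below 1, the optimal outage probability is a sum of two terms, uniformly in the deadline. The first is the congestion-free outage probability of Lee and Molisch, with its exact prefactor. The second is a floor $e^{-(I+o(1))N}$ that depends on neither the deadline nor the cache fraction, and we give a variational formula for $I$. A causal policy attains this tradeoff. At full load, the optimal outage probability is instead $\exp(-\Theta(N^{2/3}))$. A spare computing fraction of $\exp(-\Theta(N^{2/3}))$ is necessary and sufficient for the outage probability to be exponentially small in $n$.

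## I. Introduction

Services such as augmented reality and edge inference need three things from a BS before a deadline expires: a stored dataset, processor time, and airtime. A request is lost if no reachable BS stores its dataset. It is also lost if the BSs that do store it are busy. The first cause is usually studied with stochastic geometry and the second with queueing theory. A fundamental limit for 3C networks must account for both, and must hold for every way of routing and scheduling the requests.

### A. Literature Review

Randomized caching in Poisson networks was optimized in [2], [3], and spatially correlated placement was studied in [4]. Lee and Molisch [1] added computation and a deadline, and derived the asymptotic delay-outage law under randomized caching. Each user in [1] receives fixed resources however many others are present. Hence the traffic intensity is absent from that law, and the outage probability tends to zero as the deadline grows.

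Queueing in Poisson edge-computing networks was analyzed in [5], [6] for prescribed association rules. In [5], a positive fraction of the servers is unstable. Optimal load balancing for a given set of servers, and its description by dual prices, are classical [7], [8]. Constrained entropy minimization was used in [9] to describe rare service failures in a single cell with relays. Tail bounds for allocating demand to Poisson points were obtained in [10], [11], without fading, caches, or deadlines.

Our full-load analysis uses the minimax matching theorem of Leighton and Shor [12], [13]. Its converse adapts their multiscale construction, together with a device of Ding and Wirth [14] that makes different scales inspect disjoint regions. We are not aware of an earlier determination of the optimal outage exponent of a Poisson edge network with queueing.

### B. Contributions

We keep the channel, request, and caching models of [1], but give each BS one radio and one processor to share among its tasks. We work at high SNR, with a fixed cache fraction and deadlines of at least six computing times.

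For a fixed computing load below 1, Theorem 1 gives the optimal delay-outage curve. Up to a knee in the deadline, sharing is asymptotically free: the formula of [1] is attained with its prefactor. Beyond the knee the exponent is constant, and we identify it. The converse allows schedulers that know the future, whereas the achieving policy is causal.

The floor exponent stays bounded away from zero as the load approaches 1 (Proposition 2). Theorem 2 shows that exponential reliability is lost only within a stretched-exponentially small distance of full load, and gives the order of the outage exponent there.

### C. Paper Organization

Sec. II presents the model. Sec. III gives the caching policy, the floor exponent, and a routing plan. Secs. IV and V treat loads below and near 1, respectively, and Sec. VI concludes. The proofs are in the appendices.

## II. Edge Network Model

The BSs form a Poisson point process (PPP) $\Phi$ of density $\lambda$ in the plane. Tasks arrive as an independent space-time PPP of intensity $a\lambda$, so $a$ is the arrival rate per BS. Each task independently requests dataset $f\in\{1,\dots,M\}$ with probability $P_r(f)\propto f^{-\gamma}$, where $\gamma\ge0$ and $\gamma\ne1$. A BS stores at most $S=\lceil qM\rceil$ datasets, where $0<q<1$. As in [1], caches are i.i.d. and independent of the locations. Their distribution is ours to choose.

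The power gains $H_{ux}$ between tasks $u$ and BSs $x$ are i.i.d. unit-mean Gamma variables of shape $m\ge1/2$. They stay constant during the life of a task, and interference is ignored. A task uploads $F^{\rm U}$ bits, downloads $F^{\rm D}$ bits, and needs processor time $t_c$. With bandwidth $B$ and mean SNR $\eta$ at unit distance, its total airtime at $x$ is
$$\tau_{ux}=\frac{F^{\rm U}+F^{\rm D}}{B\log_2(1+\eta H_{ux}|u-x|^{-\alpha})},\qquad \alpha>2 .$$

Each BS has one radio and one processor. They work in parallel, and each is time-shared among tasks. A task succeeds if one BS storing its dataset performs the upload, computation, and download, in this order, within time $D$ of its arrival. A policy may queue, preempt, reject, restart, or replicate tasks.

To define the outage probability, offer the tasks arriving in the space-time cube $[0,\ell]^3$. Divide the expected number of failures by the expected number of tasks, and take the upper limit as $\ell\to\infty$. We write $P_o^*(D)$ for the infimum over policies and cache distributions as $M\to\infty$. Our lower bounds hold for the lower limit in $M$, and our upper bounds for the upper limit.

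Let $\delta=2/\alpha$, and let $\log$ be the natural logarithm. The *computing load* is $\rho=at_c$, and the *radio load* is $\beta=a(F^{\rm U}+F^{\rm D})/B$. Define
$$n=\lambda\Big(\frac{\eta}{2^\beta-1}\Big)^{\delta},\qquad G=\frac{\log n}{m},\qquad R=\Big(\frac{\eta G}{2^\beta-1}\Big)^{1/\alpha},\qquad N=\lambda R^2=nG^\delta .$$
We let $n\to\infty$ with $\alpha,m,\gamma,q,\beta$ fixed, for example by increasing $\eta$. The quantity $G$ is the usual selection diversity gain, since
$$\mathbb P[H\ge yG]=n^{-(1+o(1))y}\tag{1}$$
uniformly for $y$ bounded away from zero.

**From now on, time is measured in units of $1/a$ and length in units of $R$.** Both PPPs then have intensity $N$, the computing time is $\rho$, and
$$\tau_{ux}=\tau\big(|u-x|(G/H_{ux})^{1/\alpha}\big),\qquad \tau(s)=\frac{\beta}{\log_2(1+(2^\beta-1)s^{-\alpha})}.\tag{2}$$
The function $\tau$ is continuous and increasing, with $\tau(0)=0$ and $\tau(1)=1$. Put $b=(2^\beta-1)/(\beta\log2)$. Then $\tau(s)\ge s^\alpha/b$, with asymptotic equality as $s\to\infty$.

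A link is *$t$-usable* if the BS stores the dataset and $\rho+\tau_{ux}\le t$. The latter condition reads $H_{ux}\ge(|u-x|/r_t)^\alpha$, where $r_t=G^{-1/\alpha}\tau^{-1}(t-\rho)$. With full caches, the mean number of $D$-usable links of a task is
$$\kappa'=\pi\,\mathbb E[H^\delta]\,Nr_D^2 .$$
This is the parameter $\kappa'$ of [1], evaluated with the resources of an entire BS. For $D\ge6\rho$,
$$\kappa'=\Theta(nD^\delta),\qquad r_{D/3}=\Theta(r_D).\tag{3}$$
Throughout, $c$ and $C$ denote positive constants independent of $n$ and $D$.

## III. Caching Policy and Routing Plan

Without congestion, the asymptotically optimal outage probability [1] is
$$P_{\rm cov}(D)=\begin{cases}(1-\gamma)e^{\gamma}e^{-q\kappa'},&\gamma<1,\\ e^{-\kappa'},&\gamma>1.\end{cases}$$
The first proposition restates this result in the form we need.

*Proposition 1:* Let $D\ge6\rho$ and let $n$ be large. Then $P_o^*(D)\ge P_{\rm cov}(D)$. Moreover, the cache distributions can be chosen so that, in any bounded region, the network converges as $M\to\infty$ to the following model. Tasks carry i.i.d. marks $p_u\in[q/2,1]$. Given the marks, the events "$x$ stores the dataset of $u$" are independent with probabilities $p_u$. The marks satisfy
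$$\mathbb E[e^{-\kappa'p_u}]\le(1+o(1))P_{\rm cov}(D).\tag{4}$$

*Proof:* See Appendix A.

We next quantify the shortage of BSs that overloads a region. Fix $\rho\in(0,1)$. A *price system* consists of Borel functions $v,w_1,w_2:\mathbb R^2\to[0,\infty)$ such that
$$v(u)\le\rho\,w_1(x)+\tau(|u-x|)\,w_2(x)\qquad\text{for all }u,x.\tag{5}$$
We require $v$ to be bounded with bounded support, and $w:=w_1+w_2$ to be integrable. Here $w_1$ and $w_2$ are prices of processor time and airtime, and $v(u)$ is a lower bound on the cost of serving a task at $u$.

A *profile* is a Borel function $\phi:\mathbb R^2\to[0,1]$, representing a relative BS density. It is *overloaded* if $\int\phi w<\int v$ for some price system. With $h(y)=y\log y-y+1$, define
$$I=I(\alpha,\beta,\rho)=\inf\Big\{\int h(\phi):\ \phi\text{ is overloaded}\Big\}.\tag{6}$$

*Proposition 2:* For every $\rho\in(0,1)$,
$$\pi\le I\le\pi(1+\delta)^2\Big(\frac{2b(1+\delta)}{(\alpha-2)\delta^2}\Big)^{\delta}.$$

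*Proof:* See Appendix B.

The next proposition shows that shortages of entropy below $I$ can be handled by local routing. Partition the plane into square *cells* of side $\Delta$, and time into *frames* of length $T$. Let $d_{zz'}$ be the largest distance between points of cells $z$ and $z'$. For a constant $\sigma>1$, put $\tau_{zz'}=\tau(\sigma d_{zz'})$. Each BS is independently declared *spare* with probability $\zeta$, and *regular* otherwise. A *seat for $z$* is a commitment by a regular BS to accept one task from $z$ in every frame.

*Proposition 3:* Fix $\rho\in(0,1)$ and $I_0\in(0,I)$. There are constants $\Delta,\sigma,\zeta,\ell_2$ such that the following holds for large $n$ and $6\rho\le D\le(\log n)^2$. One can choose $T\in[\rho,D/6]$, allocate seats, and declare some cells *admitted*, using only BS locations within a bounded distance, so that:

1. A regular BS in cell $z'$ offers $s_z$ seats to each cell $z$, where $\rho\sum_zs_z\le T$, $\sum_z\tau_{zz'}s_z\le T$, and $s_z=0$ if $d_{zz'}>\ell_2$.
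2. Every admitted cell has at least $(1+2\zeta)N\Delta^2T$ seats.
3. The probability that a given cell is not admitted, or receives more than $(1+\zeta)N\Delta^2T-1$ tasks in a given frame, is at most $e^{-I_0N}+e^{-2\kappa'}$.

*Proof:* See Appendix C.

## IV. Delay-Outage Analysis for $\rho<1$ Scenarios

### A. Main Results

*Theorem 1:* Fix $\rho\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $n$, simultaneously for all $D\ge6\rho$,
$$(1-\varepsilon)P_{\rm cov}(D)+e^{-(I+\varepsilon)N}\ \le\ P_o^*(D)\ \le\ (1+\varepsilon)P_{\rm cov}(D)+e^{-(I-\varepsilon)N}.$$
The upper bound is attained by a causal policy. The lower bound holds even if all arrivals and gains are known in advance. The floor $e^{-(I+\varepsilon)N}$ remains a lower bound if every BS stores the whole library.

*Proof:* See Appendix D.

*Corollary 1.1:* Fix $\rho\in(0,1)$. Let $q_\gamma=q$ for $\gamma<1$ and $q_\gamma=1$ for $\gamma>1$. Uniformly in $D\ge6\rho$,
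$$-\log P_o^*(D)=(1+o(1))\min\{q_\gamma\kappa',\ IN\}.$$
The two branches meet at
$$D_{\rm knee}=(1+o(1))\,\frac{\log n}{mb}\Big(\frac{I}{\pi q_\gamma\mathbb E[H^\delta]}\Big)^{\alpha/2}.$$

*Proof:* Take logarithms in Theorem 1. Then solve $q_\gamma\kappa'=IN$ using $\tau^{-1}(y)\sim(by)^{1/\alpha}$. ∎

### B. Interpretations and Insights

If $D$ is at most a fixed fraction of $D_{\rm knee}$, then $P_o^*\sim P_{\rm cov}$. The network is then asymptotically as reliable as one in which every task has a private copy of every BS. This holds at any fixed load below 1, because tasks with few usable links are rare enough to be given a whole BS.

Beyond the knee, the exponent is set by regions that contain too few BSs for their traffic. Waiting does not help, since such a shortage is permanent. The conclusion of [1] that longer deadlines and larger caches improve the outage exponent therefore holds only up to $D_{\rm knee}$, which is of order $\log n$ mean interarrival times of a BS.

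*Remark 1:* The bound $I\ge\pi$ is uniform in $\rho<1$, so the exponent does not vanish as the load approaches capacity. The constant $\pi$ cannot be improved in general, since the upper bound of Proposition 2 tends to $\pi$ as $\alpha\to\infty$.

## V. Delay-Outage Analysis for $\rho\to1$ Scenarios

### A. Main Results

*Theorem 2:* There are positive constants $c_1,C_1,c_2$, depending only on $\alpha,m,\gamma,q,\beta$, such that the following holds for all large $n$, all $\rho\in[1/2,1]$, and all $D\ge6\rho$.

1. If $1-\rho\ge e^{-c_1N^{2/3}}$, then $P_o^*(D)\le e^{-c_2n}$.
2. If $1-\rho\le e^{-C_1N^{2/3}}$, and in particular if $\rho=1$, then
$$e^{-C_1N^{2/3}}\le P_o^*(D)\le2e^{-c_1N^{2/3}}.$$

The upper bounds are attained by causal policies. The lower bound holds even with full caches and knowledge of the future.

*Proof:* See Appendix E.

### B. Interpretations and Insights

At full load, the outage exponent has order $n^{2/3}(\log n)^{4/(3\alpha)}=o(n)$. The cause is the fluctuation of the BS count over very large regions with rough boundaries.

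Square-root staffing of a pool of $N$ servers would suggest a spare fraction of at least order $N^{-1/2}$. Theorem 2 shows that $\exp(-\Theta(N^{2/3}))$ is enough for an exponent of order $n$, because overlapping pools pass their excess load to one another. The policy that achieves this coordinates BSs over very large distances.

## VI. Conclusions

We determined the optimal high-SNR delay-outage tradeoff of a noise-limited 3C network with queueing, under i.i.d. caching and for deadlines of at least six computing times. Below full load, it follows the congestion-free law until it meets a floor with exponent $IN$. At full load, the exponent has order $N^{2/3}$. We have not found a closed form for $I$ or the sharp constants in Theorem 2. Shorter deadlines and interference are not covered.

## Appendix A: Proof of Proposition 1

A task without a $D$-usable link fails. If dataset $f$ is cached with probability $P_c(f)$, this event has probability $\sum_fP_r(f)e^{-\kappa'P_c(f)}\ge e^{-\kappa'}$. For $\gamma<1$, the AM-GM inequality, the constraint $\sum_fP_c(f)\le S$, and Stirling's formula bound the sum below by
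$$M\Big(\prod_fP_r(f)\Big)^{1/M}e^{-\kappa'S/M}\longrightarrow(1-\gamma)e^\gamma e^{-q\kappa'}.$$

For $\gamma>1$, store the $S$ most popular datasets. Their total popularity tends to 1, so the limit model has $p_u=1$.

For $\gamma<1$, following [1], put
$$p(t)=\min\Big\{1,\ q+\frac{\gamma}{\kappa'}\Big(\log\frac1t-1\Big)\Big\},\qquad 0<t\le1 .$$
This function is nonincreasing, is at least $q/2$ for large $n$, and has integral at most $q$. Each BS selects each $f$ independently with probability $(1-M^{-1/3})p(f/M)$. It empties its cache if more than $S$ datasets are selected, which has vanishing probability by Chebyshev's inequality.

Any fixed number of tasks request distinct datasets with probability tending to 1. Also, $f/M$ has limiting density $(1-\gamma)t^{-\gamma}$. This gives the limit model, with
$$\mathbb E[e^{-\kappa'p_u}]=\int_0^1(1-\gamma)t^{-\gamma}e^{-\kappa'p(t)}dt\le(1-\gamma)e^\gamma e^{-q\kappa'}+e^{-\kappa'}.$$
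Since $q<1$, this implies (4). ∎

## Appendix B: Proof of Proposition 2

Suppose that $\int\phi w<\int v$ for a price system. Let $A_t=\{v>t\}$, and let $A_t'$ be its open 1-neighborhood. By (5), $w>t$ on $A_t'$. Integrating over $t$ shows that $\int_{A_t'}\phi<|A_t|$ for some $t>0$.

Write $|A_t|=\pi r^2$ and $|A_t'|=\pi s^2$. The Brunn-Minkowski inequality gives $s\ge r+1$. The function $h$ is convex and decreasing on $[0,1]$, and $h(y)-(1-\sqrt y)^2=2\sqrt y\,h(\sqrt y)\ge0$. By Jensen's inequality,
$$\int h(\phi)\ge\pi s^2h(r^2/s^2)\ge\pi(s-r)^2\ge\pi .$$

For the upper bound, let $v$ be the indicator of $\{|u|\le\delta t\}$. For $|x|\le(1+\delta)t$, set $(\phi,w_1,w_2)=(0,1/\rho,0)$. Elsewhere, set $(\phi,w_1,w_2)=(1,0,b(|x|-\delta t)^{-\alpha})$. Then (5) holds, and
$$\int\phi w\le\frac{2\pi b(1+\delta)}{\alpha-2}\,t^{2-\alpha}.$$
This is below $\int v=\pi\delta^2t^2$ once $t^\alpha>2b(1+\delta)/((\alpha-2)\delta^2)$. Finally, $\int h(\phi)=\pi(1+\delta)^2t^2$. ∎

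## Appendix C: Proof of Proposition 3

**Constants.** Fix $I_1\in(I_0,I)$. Take $\zeta<1/8$ so small that Lemma 3 (Appendix F) holds for $I_1$ with constant $32\zeta$, and
$$(1-\zeta)I_1>I_0,\qquad(1+2\zeta)\rho<1-\zeta .$$
Since $\alpha>2$, there is an integer $\ell_0$ such that, for a unit square $U$,
$$\int_{{\rm dist}(x,U)\ge\ell_0}\frac{dx}{\tau({\rm dist}(x,U))}\le16\zeta .\tag{7}$$
Choose an integer $\ell_1$ with $(1+8\zeta)\ell_1^2\ge(1+4\zeta)(\ell_1+2\ell_0)^2$, and put $\ell_2=2(\ell_1+2\ell_0)$. By uniform continuity, we can choose $\sigma>1$ and an integer $1/\Delta$ such that
$$\tau_{zz'}\le\tau(|u-x|)+4\zeta\rho\qquad\text{for }u\in z,\ x\in z',\ d_{zz'}\le\ell_2 .\tag{8}$$
A *block* $Q$ is a square of side $\ell_1$ with integer corners. Its enlargement $Q^+$ is the concentric square of side $\ell_1+2\ell_0$. All squares are half-open.

**Routing one block.** Let $\phi\in[0,1]$ be constant on cells. Call $Q$ *good* if $\int_{Q^+}h(\phi)\le I_1$. We claim that a good block has flows $y_{zz'}\ge0$, for $z\subset Q$ and $z'\subset Q^+$, with
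$$\sum_{z'}y_{zz'}\ge1+8\zeta,\qquad\rho\sum_zy_{zz'}\le\phi_{z'},\qquad\sum_z\tau_{zz'}y_{zz'}\le\phi_{z'} .\tag{9}$$
Suppose not. Farkas' lemma gives nonnegative cellwise constant functions $v$ on $Q$ and $w_1,w_2$ on $Q^+$ such that
$$v_z\le\rho w_{1,z'}+\tau_{zz'}w_{2,z'},\qquad\int_{Q^+}\phi w<(1+8\zeta)\int v .$$
Put $v=0$ outside $Q$, and reset $\phi=1$ outside $Q^+$. On $Q^+$, replace $w_1$ by $w_1+4\zeta w_2$. Outside $Q^+$, put $w_1=0$ and
$$w_2(x)=\sum_{U\subset Q}\frac{\sup_Uv}{\tau({\rm dist}(x,U))},$$
where $U$ runs over unit grid squares. By (8), this is a price system. Lemma 3 and (7) give
$$\int v+32\zeta\|v\|\le(1+4\zeta)(1+8\zeta)\int v+16\zeta\|v\| .$$
This is impossible, because $\|v\|\ge\int v>0$ and $(1+4\zeta)(1+8\zeta)<1+16\zeta$. The claim follows.

**The case $D>\sqrt{\log n}$.** Let $T=D/6$ and $\mu=(1-\zeta)N\Delta^2$. Let $X_z$ count the regular BSs in cell $z$, and put $\phi_z=\min\{1,X_z/\mu\}$. Admit a cell if all blocks containing it are good.

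Add the flows of all good blocks, divide by $(\ell_1+2\ell_0)^2$, and call the result $\bar y$. Each cell lies in $\ell_1^2$ blocks and in $(\ell_1+2\ell_0)^2$ enlargements. Hence $\bar y$ satisfies both capacity constraints in (9), and every admitted cell has outflow at least $1+4\zeta$.

Give each regular BS in $z'$ exactly $\lfloor T\bar y_{zz'}/\phi_{z'}\rfloor$ seats for $z$. Property 1 follows. An admitted cell gets at least $\mu((1+4\zeta)T-C)$ seats, since it sends flow to a bounded number of cells. This gives Property 2, because $T\to\infty$ and $(1-\zeta)(1+4\zeta)>1+2\zeta$.

For $j\le\mu$ we have $\mathbb P[X_z=j]\le e^{-\mu h(j/\mu)}$, so $\mathbb E[e^{\mu h(\phi_z)}]\le\mu+2$. By independence and Markov's inequality, a block fails to be good with probability at most $(\mu+2)^Ce^{-(1-\zeta)I_1N}$. Excess arrivals in a frame have probability at most $e^{-cNT}$. Since $T\to\infty$, Property 3 follows.

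**The case $D\le\sqrt{\log n}$.** Let $T=\rho$, and give each regular BS one seat for its own cell. Property 1 holds because $\tau_{zz}\le\rho$ by (8). Admit the cells that satisfy Property 2. Since $(1+2\zeta)\rho<1-\zeta$, the probability in Property 3 is at most $e^{-cN}$. This is below $e^{-2\kappa'}$, because $\kappa'=o(N)$ by (3). ∎

## Appendix D: Proof of Theorem 1

### 1) Lower bound

Take an overloaded profile of finite entropy $E=\int h(\phi)$, and a price system that witnesses the overload, scaled so that $v\le1$. Fix $\sigma>1$, and dilate all four functions by $\sigma$ without renaming them. Now $\int h(\phi)=\sigma^2E$, the gap $3\omega:=\int v-\int\phi w$ is positive, and
$$v(u)\le\rho w_1(x)+\tau(|u-x|/\sigma)\,w_2(x).$$

Let $\alpha'$ and $t_0$ be as in Lemma 2. Choose $L\ge2t_0$ such that $v$ vanishes for $|u|>L/2$. Add $b(|x|/2)^{-\alpha'}$ to $w_2$ for $|x|>L$. Take $L$ so large that the new $w$ has integral at most $\omega$ over $|x|>L$.

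By (2), a task can be cheap in the sense of Lemma 1 in only two ways:

- it has a gain above $\sigma^\alpha G$ to a BS with $|x|\le L$;
- it has an exceptional link, in the sense of Lemma 2.

Let $\tilde{\mathbb P}$ be the law of a PPP of BSs with intensity $N\phi$ on $|x|\le L$ and $N$ elsewhere. Under $\tilde{\mathbb P}$, the first event has probability at most $N\pi L^2n^{-\sigma^\alpha+o(1)}\to0$ by (1). The second has probability $o(1)$ by Lemma 2. Hence $\int v\theta\to0$ in probability, where $\theta$ is as in Lemma 1.

By the law of large numbers, $N^{-1}\sum_{x\in\Phi}w(x)$ converges in $\tilde{\mathbb P}$-probability to a limit of at most $\int v-2\omega$. Therefore the event
$$\mathcal A=\Big\{\int v(1-\theta)-\frac1N\sum_{x\in\Phi}w(x)\ge\omega\Big\}$$
satisfies $\tilde{\mathbb P}[\mathcal A]\to1$.

The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is at most $N\sigma^2E$. The data processing inequality gives
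$$\tilde{\mathbb P}[\mathcal A]\log\frac1{\mathbb P[\mathcal A]}\le N\sigma^2E+\log2 .$$
Lemma 1 now bounds the outage probability below by $e^{-(\sigma^2E+o(1))N}$, for all deadlines and caches.

Choose $\sigma^2E<I+\varepsilon/2$. Average this bound with that of Proposition 1, using weights $\varepsilon$ and $1-\varepsilon$ (we may assume $\varepsilon<1$). This proves the lower bound.

### 2) Upper bound

A policy that meets one deadline also meets every longer one. At $D=(\log n)^2$, (3) gives $\kappa'/N\to\infty$, so $P_{\rm cov}=o(e^{-IN})$. It thus suffices to prove the bound $(1+o(1))P_{\rm cov}+e^{-I_0N}$ for each $I_0<I$, uniformly in $6\rho\le D\le(\log n)^2$. We use the caches of Proposition 1 and the seats of Proposition 3.

**The policy.** Put
$$\Lambda=(\log n)^2,\qquad\xi=(1-\sigma^{-\alpha})/5,\qquad k_1=\lceil n^{1-3\xi}\rceil,\qquad k_2=\lceil n^{1-\xi}\rceil .$$
A constant $k_0$ is chosen below. Links longer than $\Lambda$ are discarded. Since $r_D\le\log n$, the mean number of discarded $D$-usable links of a task is $o(1)$.

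A link is *strong* if the BS stores the dataset and $H_{ux}\ge\sigma^{-\alpha}G$. A *rescue link* is a $(D/3)$-usable link to a spare BS. A task is *fragile* if it has fewer than $k_2$ rescue links. The policy has three rules.

1. On arrival, a fragile task *seizes* a $D$-usable BS that is not already seized, if there is one. It holds that BS for time $D$. Any seated task or rescue copy whose processing period at that BS overlaps the seizure is dropped.
2. Any other task is rejected unless its cell is admitted and it is among the first $(1+\zeta)N\Delta^2T$ arrivals of its cell and frame. If accepted, it takes a free seat of its cell over a strong link, if possible. Tasks seated in frame $j$ are uploaded in frame $j+1$, computed in frame $j+2$, and downloaded in frame $j+3$.
3. An accepted task that is unfinished $4T$ after its arrival reserves $k_0$ unreserved BSs over rescue links, if possible. It runs one copy on each of them for time $D/3$.

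Rule 2 is feasible. A strong link has airtime at most $\tau_{zz'}$, so by Property 1 each batch of a BS needs at most $T$ of each resource. In any frame, the radio carries the upload part of one batch and the download part of another. These are complementary fractions of the airtime, so they total at most $T$. Rule 3 meets the deadline because $4T+D/3\le D$.

**When a task succeeds.** Add a task $u$ to the arrival process. Let $\mathcal N$ be the space-time region within distance $4\Lambda$ and time $2D$ of $u$. It contains at most $n^2$ other tasks on average, and meets at most $C(\log n)^6$ cell-frame pairs. Put $j_0=\lceil\zeta\rho N\Delta^2\rceil$, and consider five events.

- $E_1$: the event in Property 3 occurs for the cell and frame of $u$, not counting $u$.
- $E_2$: at least $k_0$ other tasks in $\mathcal N$ are fragile.
- $E_3$: some cell-frame pair meeting $\mathcal N$ has $k_1$ other tasks, and $j_0$ BSs within distance $\ell_2$, with no strong link between the two sets.
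- $E_4$: $u$ has no $D$-usable link.
- $E_5$: $u$ has at most $k_0$ $D$-usable links, and another task in $\mathcal N$ is fragile.

We claim that $u$ succeeds if none of them occurs. Suppose first that $u$ is fragile. It has a usable link. Either no other fragile task competes with it, or it has more than $k_0$ usable links and fewer than $k_0$ competitors. In both cases it seizes a BS and succeeds.

Now suppose that $u$ is not fragile, so it is accepted. In each frame, an admitted cell leaves at least $\zeta N\Delta^2T$ seats free. A BS has at most $T/\rho$ seats, so the free seats belong to at least $j_0$ BSs. An accepted task that found no seat has no strong link to any of these BSs. Since $E_3$ fails, each cell-frame pair meeting $\mathcal N$ has fewer than $k_1$ such tasks besides $u$.

One seizure drops at most $(D/T+4)T/\rho\le2D/\rho$ seated tasks. Every task competing with $u$ under Rule 3 lies in $\mathcal N$, and so does every fragile task that can have dropped such a competitor. Hence, if $u$ needs a rescue, at most
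$$k_0\big(C(\log n)^6k_1+2k_0D/\rho\big)=o(k_2)$$
of its rescue BSs are already reserved. It therefore starts $k_0$ copies. Fewer than $k_0$ of them are hit by seizures, and the claim follows.

**Probabilities.** The five events depend on a bounded region and not on the history of the policy. We may therefore evaluate them in the limit model of Proposition 1. We use the Mecke formula and the bound
$$\mathbb P[{\rm Poisson}(\mu)\le k]\le e^{-\mu}(1+\mu)^k .\tag{10}$$
Proposition 3 bounds $\mathbb P[E_1]$. By (4), $\mathbb P[E_4]\le(1+o(1))P_{\rm cov}$.

For $E_2$, let $\psi(x)=\mathbb P[H\ge(|x|/r_{D/3})^\alpha]\,\mathbf 1\{|x|\le\Lambda\}$. Fix tasks $u_1,\dots,u_k$ and their marks. The number of BSs with a rescue link to at least one of them is Poisson, with mean at least
$$\zeta N\int\Big[1-\prod_{i=1}^k\big(1-\tfrac q2\psi(x-u_i)\big)\Big]dx\ \ge\ \zeta N\int\Big[1-\big(1-\tfrac q2\psi(x)\big)^k\Big]dx .$$
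The inequality is AM-GM. Substitute $x=r_{D/3}y$, and recall that $Nr_{D/3}^2\ge c\kappa'$ and $\Lambda/r_{D/3}\ge\log n$. Since $H$ is unbounded, the last expression is at least $4\kappa'$ for a large enough constant $k=k_0$.

If all $k_0$ tasks are fragile, this Poisson variable is below $k_0k_2$. Since $k_2\log\kappa'=o(\kappa')$, (10) gives
$$\mathbb P[E_2]\le n^{2k_0}e^{-3\kappa'}\le e^{-2\kappa'}.$$

For $E_3$, (1) shows that a link is strong with probability at least $n^{-1+4\xi}$. Counting the pairs of sets gives
$$\mathbb P[E_3]\le C(\log n)^6(N\Delta^2T)^{k_1}\frac{(CN)^{j_0}}{j_0!}\,e^{-k_1j_0n^{-1+4\xi}}\le e^{CN-cNn^\xi}\le e^{-2\kappa'}.$$

For $E_5$, fix another task $u'$ and both marks. The BSs with and without a $D$-usable link to $u$ form independent PPPs. Consider the points $x$ with $|x-u'|\le r_{D/3}$ and $|x-u|\ge r_{D/3}/2$. They cover an area of at least $\frac34\pi r_{D/3}^2$. By (3), a BS at such a point has a rescue link to $u'$ and no usable link to $u$ with probability at least $c$.

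So the number of these BSs is Poisson with mean at least $c\kappa'$, independently of the usable links of $u$. It is below $k_2$ if $u'$ is fragile. By (4) and (10),
$$\mathbb P[E_5]\le n^2\cdot2P_{\rm cov}(1+\kappa')^{k_0}\cdot e^{-c\kappa'/2}=o(P_{\rm cov}).$$

Finally, $e^{-2\kappa'}=o(P_{\rm cov})$. Adding the five bounds completes the proof. ∎

## Appendix E: Proof of Theorem 2

All constants in this appendix are uniform in $\rho\in[1/2,1]$.

### 1) Upper bounds

We use the Leighton-Shor theorem [12] in the form of [13, Ch. 4]. That form matches one random sample to evenly spread points. Applying it twice gives the following statement.

> There is a universal $K$ such that two independent samples of $Y\ge2$ uniform points in the unit square have a perfect matching with all distances at most $K(\log Y)^{3/4}/\sqrt Y$, except with probability $K\exp(-(\log Y)^{3/2}/K)$.

Let $\epsilon_n=e^{-c_1N^{2/3}}$. If $1-\rho<\epsilon_n$, first reject each task independently with probability $\epsilon_n$. Use frames of length $\rho$. The remaining tasks of a frame have density $\rho'N$, where $1/3\le\rho'\le1-\epsilon_n$.

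Use the caches of Proposition 1, and work in its limit model. Call a link *fast* if the BS stores the dataset and $\tau_{ux}\le1/2$. At the end of each frame we try to match its tasks to distinct BSs over fast links. The pipeline of Rule 2 then finishes every matched task within time $4\rho$ of its arrival.

Use cells of side $\Delta=\tau^{-1}(1/2)/6$. Group them into square boxes containing $V\in[\epsilon_n^{-4},2\epsilon_n^{-4}]$ BSs on average, and note that $\log V=o(n)$. Put $k=\lceil n^{2/3}\rceil$. In a given box and frame, the following four properties hold except with probability $e^{-cn}$.

**(a)** Every task and every BS has at least $k$ fast links within its own cell.

Indeed, a link of length at most $G^{-1/\alpha}\tau^{-1}(1/2)$ is fast with probability at least $c$. The relevant Poisson means are thus at least $cn$, and (10) applies.

**(b)** If two cells coincide or touch, there is a fast link between any $k$ tasks of one and any $k$ BSs of the other.

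Indeed, the distances are at most $3\Delta$, so a gain of $G/4$ suffices. By (1), each link is fast with probability at least $n^{-1/3}$. The expected number of violating pairs of sets is at most $9V(N\Delta^2)^{2k}e^{-n}$.

**(c)** The central square of side $\Delta/2$ of every cell contains at least $2k$ BSs.

This follows from (10).

**(d)** The tasks can be assigned to distinct BSs of the box at distances below $\Delta/4$, disregarding link quality.

Indeed, except with probability $e^{-n}$, the number $Y$ of BSs lies in $[V/2,2V]$ and is at least the number of tasks. Add uniform dummy tasks and apply the quoted theorem, which fails with probability at most $e^{-cN}$. The box has side $\sqrt{V/N}$, so the distances are at most
$$K\sqrt{2/N}\,(\log2V)^{3/4}\le K\sqrt2\,(5c_1)^{3/4}.$$
This is below $\Delta/4$ if $c_1$ is small.

We now verify Hall's condition. Let $X$ be a set of tasks, and let $X'$ be the set of BSs of the box with a fast link to $X$. Let $X_z$ and $X_z'$ be their parts in cell $z$. Let $U_z$ and $\Phi_z$ be the sets of all tasks and all BSs of $z$. Call $z$ *dense* if $|X_z|\ge k$. Call it a *border* cell if it is not dense but touches a dense cell.

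- In a dense cell, fewer than $k$ BSs lie outside $X'$, by (b). If there is one, then by (a) at least $k$ tasks of the cell lie outside $X$. In either case, $|X_z|-|X_z'|\le|U_z|-|\Phi_z|$.
- In a border cell, (b) gives $|X_z|-|X_z'|\le2k-|\Phi_z|$.
- In any other cell, (a) gives $|X_z|-|X_z'|\le0$.

The assignment in (d) sends the tasks of dense cells into dense or border cells, and avoids the central squares of the border cells. By (c),
$$\sum_{\rm dense}|U_z|\le\sum_{\rm dense}|\Phi_z|+\sum_{\rm border}(|\Phi_z|-2k).$$
Summing over cells gives $|X|\le|X'|$, so all tasks can be matched.

By the Cauchy-Schwarz inequality, boxes violating (a)-(d) contribute at most $e^{-c_2n}$ to the outage probability. The initial rejection, when used, adds $\epsilon_n$. Since $N^{2/3}=o(n)$, both upper bounds follow.

### 2) Lower bound

We construct a region whose BS deficit exceeds what can be supplied across its boundary, following [12], [14].

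**The region.** Let $J=\lceil C_2N^{2/3}\rceil$, where $C_2$ is a large constant. Put $L=8^J$, $L_j=8^{-j}L$, and $y_j=L_j/(2\sqrt J)$. Start from $g_0=0$ on $[0,L]$. At step $j=0,\dots,J-1$, divide $[0,L]$ into intervals of length $L_j$.

The *probe* of an interval consists of the points $(s,y)$ with $s$ in its middle half and $|y-g_j(s)|<y_j/4$. Its mean BS count is $\mu_j=NL_j^2/(8\sqrt J)$, which is at least 1 for large $n$. Compare its actual count $Z$ with an independent Poisson variable $Z'$ of the same mean. Give the interval the sign $+$ if $Z<Z'$ and $-$ if $Z>Z'$, and break ties with a fair coin.

To obtain $g_{j+1}$, add to $g_j$ on each interval a symmetric tent of height $y_j$ with that sign. Finally, let
$$A=\{(s,y):0\le s\le L,\ -L\le y\le g_J(s)\}\subset[0,L]\times[-L,L].$$

A probe of step $j$ is at vertical distance at least $y_j/4$ from the graph of $g_{j+1}$. All later probes and graphs are within $\sum_{i>j}y_i<y_j/7$ of that graph. Hence the probes are disjoint. A probe lies inside $A$ if its sign is $+$, and outside $A$ otherwise.

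For a prescribed sign sequence, the probes are fixed disjoint sets. The occurrence of that sequence is an intersection of independent events of probability $1/2$, one for each probe. So the signs are independent and fair. Given the signs, the mean BS density is $N$ off the probes and at most $2N$ on them.

Each probe contributes
$$\mathbb E[(\mu_j-Z)\mathbf 1\{+\}]=\tfrac14\mathbb E|Z-Z'|\ge c\sqrt{\mu_j}$$
to the expected deficit of $A$. The equality follows from the symmetry of $Z$ and $Z'$. Therefore
$$\mathbb E[N|A|-\Phi(A)]\ge c\sum_{j<J}8^j\sqrt{\mu_j}\ge cJ^{3/4}L\sqrt N .\tag{11}$$

We also have $\mathbb E|A|=L^2$, and $\mathbb E[g_J'(s)^2]=1$ for almost every $s$. The perimeter $\mathcal P$ of $A$ thus has mean at most $5L$. Let $\alpha'>2$ and $t_0$ be as in Lemma 2. Covering $\partial A$ by at most $2\mathcal P$ unit discs gives
$$\int(1+{\rm dist}(x,\partial A))^{-\alpha'}dx\le C\mathcal P .\tag{12}$$

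**The prices.** Let $v=\mathbf 1_A$ and $t(x)={\rm dist}(x,A)$. Put
$$w_1=\rho^{-1}\mathbf 1\{t\le t_0\},\qquad w_2=b\,t^{-\alpha'}\mathbf 1\{t>t_0\}.$$
A cheap task at $u\in A$ must have an exceptional link of length at least $t_0+{\rm dist}(u,\partial A)$. Condition on the signs, and apply Lemma 2 and (12). This gives
$$\mathbb E\int v\theta\le CL,\qquad\mathbb E\sum_{x\in\Phi\setminus A}w(x)\le CNL .$$
Together with (11), these bounds yield
$$\mathbb E\Big[\int v(1-\theta)-\frac1N\sum_{x\in\Phi}w(x)\Big]\ge\big(cC_2^{3/4}-C\big)L-(\rho^{-1}-1)L^2,$$
where $c$ and $C$ do not depend on $C_2$.

Choose $C_2$ so that the first term is at least $3L$. If $1-\rho\le1/L$, the subtracted term is at most $2L$. Lemma 1 then bounds the outage probability below by $1/(2L)$. It remains to choose $C_1>c_1$ with $2L\le e^{C_1N^{2/3}}$. ∎

## Appendix F: Useful Lemmas

*Lemma 1:* Let $v,w_1,w_2\ge0$ be functions that may depend on $\Phi$ and on independent auxiliary randomness. Suppose that $v\le1$ and that $v$ vanishes outside a fixed bounded set $Q$. Call a task at $u$ *cheap* if
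$$v(u)>\rho w_1(x)+\tau_{ux}w_2(x)\quad\text{for some }x\in\Phi .$$
Let $\theta(u)$ be the probability of this event over the gains. Then, for any caches, policy, and finite deadline, the outage probability is at least
$$\frac1{|Q|}\,\mathbb E\Big[\Big(\int v(1-\theta)-\frac1N\sum_{x\in\Phi}w(x)\Big)^+\Big].$$

*Proof:* All useful work is done in the time interval $[0,\ell+D]$. Charge each successful task that is not cheap to a BS that completes it. The sum of $v$ over these tasks is then at most $(\ell+D)\sum_xw(x)$.

Suppose that $Q\subset[0,\ell]^2$, and condition on $\Phi$ and the auxiliary randomness. The sum of $v$ over all tasks that are not cheap has mean $\ell N\int v(1-\theta)$. So the expected number of failures in $Q$ is at least
$$\Big(\ell N\int v(1-\theta)-(\ell+D)\sum_xw(x)\Big)^+.$$
Apply this to every translate $Q+y\subset[0,\ell]^2$, with the functions computed from $\Phi-y$, and integrate over $y$. Each failure is counted on a set of $y$ of area at most $|Q|$. Divide by $N\ell^3$, and use stationarity and Fatou's lemma. ∎

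*Lemma 2:* Let $\alpha'=(\alpha+2)/2$ and $t_0=8^{1/(\alpha-\alpha')}$. Call a link of length $s\ge t_0$ *exceptional* if its airtime is below $s^{\alpha'}/b$. Suppose that the mean BS density is at most $2N$. Then, for large $n$ and all $t\ge t_0$, a task has on average at most $n^{-1/2}t^{-\alpha'}$ exceptional links of length at least $t$.

*Proof:* By (2), the airtime is at least $s^\alpha G/(bH)$. An exceptional link therefore has $H>Gs^{\alpha-\alpha'}$. By (1), this has probability at most
$$n^{-s^{\alpha-\alpha'}/2}\le n^{-2}e^{-s^{\alpha-\alpha'}/4}.$$
Integrate against $4\pi Ns\,ds$ over $s\ge t$. ∎

*Lemma 3:* Let $\rho<1$ and $I_1<I$. Write $\|v\|=\sum_U\sup_Uv$, where $U$ runs over unit grid squares. There is $c>0$ such that
$$\int\phi w-\int v\ge c\,\|v\|$$
for every price system and every profile with $\int h(\phi)\le I_1$.

*Proof:* Let $\omega$ denote the left side. Put $y_0=(1+\rho)/2$ and $\Gamma=\{\phi\ge y_0\}$. The complement of $\Gamma$ has area at most $A_0=I_1/h(y_0)$. Choose $r$ with $\pi r^2=A_0+1$. For each $u$, there is a set $\Gamma_u\subset\Gamma$ of area 1 within distance $r$ of $u$. By (5),
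$$v(u)\le\max\{1,\tau(r)\}\int_{\Gamma_u}w .\tag{13}$$

Since $h$ is uniformly continuous on $[0,1]$, there is a constant $c_0\in(0,1/2)$ such that lowering $\phi$ by $c_0$ on $\Gamma_u$ keeps the entropy below $I$. The lowered profile is not overloaded, so $\omega\ge c_0\int_{\Gamma_u}w$. By (13), $\sup v\le C\omega$.

Next, (5) with $x=u$ gives $v\le\rho w$. Hence
$$\omega\ge(y_0-\rho)\int_\Gamma w-A_0\sup v,$$
and so $\int_\Gamma w\le C\omega$.

Finally, (13) bounds $\sup_Uv$ by a constant times the integral of $w$ over the part of $\Gamma$ within distance $r$ of $U$. These neighborhoods have bounded overlap. Therefore $\|v\|\le C\int_\Gamma w\le C\omega$. ∎
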